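# Double-step splitting for a class of nonlinear complex symmetric systems: unconditional convergence and a complexity gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear complex symmetric systems whose real form is the saddle-point equation of a strongly convex–concave function with Lipschitz gradient. The diagonal blocks of the Jacobians have condition number at most $\kappa$, and the numerical ranges of the Jacobians lie in a sector of fixed half-angle $\theta\in(0,\pi/2)$. For linear systems of this kind, splitting methods converge at a rate independent of $\kappa$ and need about $\sqrt\kappa$ residual evaluations. We prove that both properties fail for nonlinear systems. In sufficiently high dimension, every deterministic method based on residual evaluations needs $\Omega(\kappa^{1/(1+\cos\theta)}/\ln\kappa)$ of them, and a positive power of $\kappa$ calls remains necessary if the two real half-systems can be solved exactly. On the other hand, a double-step iteration with a line search converges unconditionally, with factor $1-\Omega(\kappa^{-\sin\theta})$. For $\theta<\pi/6$, a multilevel version halves the error with $O(\kappa^{1/2+2\sin^2\theta+\epsilon})$ evaluations. The deterministic complexity exponent is therefore $\frac12+\Theta(\theta^2)$. For $\theta\le0.08$ it lies strictly between the exponents of symmetric and nonsymmetric linear systems.

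*Keywords:* Nonlinear complex symmetric system; Splitting iteration; Unconditional convergence; Saddle-point problem; Oracle complexity

## 1. Introduction

We are concerned with iterative methods for the system

$$F(x)=0,\qquad F=\nabla_u\varphi-i\nabla_v\varphi,\qquad x=u+iv\in\mathbb C^n, \tag{1.1}$$

where $\varphi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ has a Lipschitz gradient. The blocks $A=\varphi_{uu}$, $B=\varphi_{uv}$ and $D=-\varphi_{vv}$ exist almost everywhere. We assume that, almost everywhere,

$$\mu_uI\preceq A\preceq L_uI,\qquad \mu_vI\preceq D\preceq L_vI, \tag{1.2}$$

$$|\xi^TB\eta|\le\tan\theta\,(\xi^TA\xi)^{1/2}(\eta^TD\eta)^{1/2}\qquad(\xi,\eta\in\mathbb R^n), \tag{1.3}$$

with $\mu_u,\mu_v>0$ and $0<\theta<\pi/2$. The unique solution $x_*=u_*+iv_*$ is the saddle point of $\varphi$. We put $\kappa_u=L_u/\mu_u$ and $\kappa_v=L_v/\mu_v$. The class $\mathcal S(\theta,\kappa)$ consists of the systems in which both blocks have the same known bounds $\mu$ and $L=\kappa\mu$.

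The form (1.1) says that $\operatorname{Re}(y^TF'(x)z)$ is symmetric in $y$ and $z$. For a complex-linear Jacobian this means $F'(x)^T=F'(x)$. We allow real-linear Jacobians, because a Lipschitz holomorphic map on $\mathbb C^n$ is affine. Condition (1.3) says that the numerical range of the real Jacobian lies in the sector $|\arg z|\le\theta$.

The basic example is $(W+iT)x=b$ with $W,T$ real, symmetric and positive definite. After multiplication by $1-i$ it has the form (1.1), with

$$A=D=W+T,\qquad B=W-T,\qquad \tan\theta=\max_{t\in\mathrm{sp}(W^{-1}T)}\Big|\frac{t-1}{t+1}\Big|<1 .$$

Such systems can be reduced to real positive definite ones by the PMHSS [2], scale-splitting [3], real-valued [5] and GSOR [6] iterations. Zheng, Huang and Peng [1] proved unconditional convergence of the following scheme; see also Salkuyeh [4].

**Method 1.1** (*The DSS iteration method*). *Fix $\alpha>0$ and $x_0\in\mathbb C^n$. For $k=0,1,\dots$ solve*

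$$\begin{cases}(\alpha W+T)x_{k+\frac12}=i(W-\alpha T)x_k+(\alpha-i)b,\\ (\alpha T+W)x_{k+1}=i(\alpha W-T)x_{k+\frac12}+(1-i\alpha)b.\end{cases}$$

For $\alpha=1$ its convergence factor is $\tan^2\theta$, whatever the conditioning of $W$ and $T$. The complex system thus costs little more than a real positive definite one. The paper [1] closes by asking for efficient methods for more general complex symmetric linear systems. Such splittings have also been used inside Newton iterations for nonlinear systems, with local convergence theorems [7,8]. We ask whether the efficient reduction to real problems survives globally in the nonlinear case.

We count two kinds of calls.

- An *evaluation* returns $F(x)$ and $\varphi(x)$.
- A *real solve* returns the solution $u$ of $\nabla_u\varphi(u,v)=p$ for given $v,p$, or the solution $v$ of $-\nabla_v\varphi(u,v)=q$ for given $u,q$.

Let $s(\theta)$ be the infimum of all $s$ such that some deterministic method reduces the initial error fivefold on $\mathcal S(\theta,\kappa)$ with $O(\kappa^s)$ evaluations, uniformly in $n$. For affine $F$ the corresponding exponent is $1/2$ for every $\theta<\pi/2$. Our main result is

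$$\boxed{\ \frac12+\frac12\tan^2\frac\theta2=\frac1{1+\cos\theta}\ \le\ s(\theta)\ \le\ \frac12+2\sin^2\theta .\ } \tag{1.4}$$

General saddle-point and monotone-operator methods [9–11] give $s(\theta)\le1$. Their bounds give no smaller exponent here, since $\|B\|$ may be of order $L$. Quadratic hard instances, such as those of [12], cannot prove $s(\theta)>1/2$.

The closest results are two recent ones for linear problems. Chen, Epperly, Mahoney, Meyer and Urschel [13] showed that the exponent is $\pi/(2\pi-2\theta)$ for normal matrices with spectrum in the sector, when no symmetry is assumed and transposed products are unavailable. Shugart and Altschuler [14] showed that saddle-point structure improves the optimal rate for general monotone linear problems by a constant factor. By (1.4), for small angles this structure saves a power of $\kappa$ even for nonlinear problems, while for every angle nonlinearity costs a power of $\kappa$.

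Section 2 introduces the nonlinear iteration and proves its convergence. Section 3 constructs a model problem and proves the lower bounds. Section 4 proves the upper bound, and Section 5 lists what remains open. Norms are Euclidean, and implied constants may depend on $\theta$ but not on $n$.

## 2. The nonlinear double-step iteration method

Define

$$\mathsf v(u)=\arg\max_v\varphi(u,v),\qquad \mathsf u(v)=\arg\min_u\varphi(u,v),\qquad P(u)=\varphi(u,\mathsf v(u)).$$

Then $\nabla P(u)=\nabla_u\varphi(u,\mathsf v(u))$, and $P$ attains its minimum $P_*$ at $u_*$. For smooth $\varphi$, condition (1.3) gives

$$A\preceq\nabla^2P=A+BD^{-1}B^T\preceq A/\cos^2\theta, \tag{2.1}$$

with the blocks evaluated at $(u,\mathsf v(u))$.

For $\alpha=1$, Method 1.1 maps $u=\operatorname{Re}x_k$ to $\mathsf u(\mathsf v(u))$. We keep these two half-steps and add a line search. Combining best responses with a line search is classical; see [15] for linear-quadratic problems.

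**Method 2.1** (*The nonlinear double-step iteration method*). *Choose $u_0\in\mathbb R^n$. For $k=0,1,\dots$ compute*

$$\begin{cases}v_k=\mathsf v(u_k),\qquad u_{k+\frac12}=\mathsf u(v_k),\\ u_{k+1}=u_k+\omega_k(u_{k+\frac12}-u_k),\end{cases} \tag{2.2}$$

*where $\omega_k\ge0$ minimizes $P(u_{k+1})$. Stop if $u_{k+\frac12}=u_k$.*

We have $\varphi(u_{k+1},v_k)\le P(u_{k+1})\le\varphi(u_k,v_k)$, and $u_{k+\frac12}$ minimizes $\varphi(\cdot,v_k)$. Hence (1.2) yields

$$\omega_k\le1+\sqrt{\kappa_u}. \tag{2.3}$$

If $\varphi$ is quadratic, (2.1) shows that each step multiplies $P-P_*$ by at most $\sin^2\theta$. Solving the half-steps by an accelerated gradient method then gives the exponent $1/2$. For nonquadratic $\varphi$ this argument fails, since $A(u,\mathsf v(u))$ and $A(u,v_k)$ need not be comparable.

**Theorem 2.1.** *Assume (1.2) and (1.3), and put*

$$\Gamma=\frac{16}{\cos^2\theta}\exp\Big(\sin\theta\,\sqrt{\ln\kappa_u\,\ln\kappa_v}\Big).$$

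*For every initial guess, Method 2.1 satisfies*

$$P(u_{k+1})-P_*\le(1-\Gamma^{-1})\big(P(u_k)-P_*\big).$$

*In particular, on $\mathcal S(\theta,\kappa)$ the factor is at most $1-\frac1{16}\cos^2\theta\;\kappa^{-\sin\theta}$.*

**Proof.** Put

$$G=P(u_k)-\varphi(u_{k+\frac12},v_k),\qquad E=P(u_k)-P(u_{k+1}).$$

Since $\min_u\varphi(u,v_k)\le P_*$, we have $G\ge P(u_k)-P_*$. It therefore suffices to show $G\le\Gamma E$, and we may assume $G>0$.

We may also assume that $\varphi$ is smooth. Indeed, (1.2) and (1.3) are convex conditions on the Hessian and survive mollification. The quantities $G$ and $E$ pass to the limit, by strong convexity–concavity and (2.3). Write

$$\gamma=\sin\theta,\qquad K=\kappa_u/\cos^2\theta,\qquad Z=\kappa_v/\cos^2\theta .$$

*Step 1: reduction to two variables.* Let $\xi$ be the positive multiple of $u_{k+\frac12}-u_k$ with $\|\xi\|^2=1/\mu_u$. Write $\mathsf v(u_{k+1})-v_k=t_1\eta$ with $t_1\ge0$ and $\|\eta\|^2=1/\mu_v$. Set

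$$f(s,t)=\varphi(u_k+s\xi,v_k+t\eta)-\varphi(u_k,v_k),\qquad \sigma=-f_s(0,0)>0 .$$

Then $1\le f_{ss}\le\kappa_u$, $\ 1\le-f_{tt}\le\kappa_v$ and $f_t(0,0)=0$. Strong convexity and (2.1) give

$$2G\le\sigma^2\le2KE. \tag{2.4}$$

Consider the partial Legendre transform

$$g(z,t)=\max_{s\ge0}\{-zs-f(s,t)\}.$$

It is nonincreasing in $z$ and convex in $t$. Moreover,

$$g(z,t)\ge t^2/2,\qquad g(\sigma,0)=0,\qquad g(0,0)=G,\qquad g(0,t_1)=E. \tag{2.5}$$

For the last identity, note that $P$ and $\varphi(\cdot,\mathsf v(u_{k+1}))$ have the same gradient at $u_{k+1}$. This point therefore minimizes both on the search ray.

The gradient of $g$ is Lipschitz, and $g$ is smooth away from the curve $z=-f_s(0,t)$. Where the maximizing $s$ is positive,

$$g_{zz}=\frac1{f_{ss}},\qquad g_{zt}=\frac{f_{st}}{f_{ss}},\qquad g_{tt}=-f_{tt}+\frac{f_{st}^2}{f_{ss}} .$$

On the other side of the curve these derivatives are $0$, $0$ and $-f_{tt}$. By (1.3), in both regions

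$$0\le g_{zz}\le1,\qquad 0\le g_{tt}\le Z,\qquad g_{zt}^2\le\gamma^2g_{zz}g_{tt}. \tag{2.6}$$

*Step 2: a weighted mean of $g$ decays at most like a power.* Let $a,b>0$ satisfy

$$ab\ge\gamma^2(1+a)(1+b), \tag{2.7}$$

and put $I(t)=\int_0^\sigma g(z,t)z^{a-1}\,dz$. We claim that $t^bI(t)$ is nondecreasing for $t>0$.

By (2.5), the convex function $g(\sigma,\cdot)$ has its minimum at $0$. Thus $g_t(\sigma,t)\ge0$ for $t\ge0$. Integration by parts gives

$$\int_0^\sigma g_{zt}z^a\,dz=\sigma^ag_t(\sigma,t)-aI'\ge-aI',$$

$$\int_0^\sigma g_{zz}z^{a+1}\,dz=\sigma^{a+1}g_z(\sigma,t)-(a+1)\sigma^ag(\sigma,t)+a(a+1)I\le a(a+1)I .$$

Wherever $I'<0$, inequality (2.6) and the Cauchy–Schwarz inequality now give

$$a^2(I')^2\le\gamma^2a(a+1)\,I\,I''.$$

By (2.7), $II''\ge(1+1/b)(I')^2$, which says that $I^{-1/b}$ is concave there.

Since $I$ is positive and convex, the points $t\ge0$ with $I'(t)<0$ form a possibly empty interval starting at $0$. On this interval $I^{-1/b}$ is positive and concave, so $I^{-1/b}/t$ is nonincreasing. Beyond it, $I$ itself is nondecreasing. This proves the claim.

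*Step 3: comparison of $G$ and $E$.* Put $Q=G/E$. We may assume $Q>16$.

Since $g\ge0$, the bounds (2.6) imply $|g_z|\le\sqrt{2g}$ and $|g_t|\le\sqrt{2Zg}$. Therefore

$$g\ge G/4\quad\text{on }[0,z_0]\times[0,t_0],\qquad z_0=\sqrt{G/8},\quad t_0=\sqrt{G/(8Z)} .$$

As $g(0,t_1)=E<G/4$, we have $t_1>t_0$. Also $t_1^2\le2E$ by (2.5). Together with (2.4), this gives

$$\frac Q{16K}\le\frac{z_0^2}{\sigma^2}\le1,\qquad \frac Q{16Z}\le\frac{t_0^2}{t_1^2}\le1. \tag{2.8}$$

Since $g(z,t_1)\le E$ for $z\ge0$, Step 2 yields

$$\frac{E\sigma^a}a\ge I(t_1)\ge\Big(\frac{t_0}{t_1}\Big)^bI(t_0)\ge\Big(\frac{t_0}{t_1}\Big)^b\frac{Gz_0^a}{4a}.$$

Substituting (2.8), we obtain

$$(Q/16)^{1+(a+b)/2}\le K^{a/2}Z^{b/2}. \tag{2.9}$$

Now take any $\nu_1,\nu_2>0$ with $4\nu_1\nu_2=\gamma^2$. If $\nu_1+\nu_2<1$, choose

$$a=\frac{2\nu_1}{1-\nu_1-\nu_2},\qquad b=\frac{2\nu_2}{1-\nu_1-\nu_2}.$$

Then (2.7) holds, because

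$$\frac{ab}{(1+a)(1+b)}=\frac{4\nu_1\nu_2}{1-(\nu_1-\nu_2)^2}\ge\gamma^2 .$$

Hence (2.9) gives

$$Q\le\frac{16}{\cos^2\theta}\,\kappa_u^{\nu_1}\kappa_v^{\nu_2}.$$

If $\nu_1+\nu_2\ge1$, the same bound follows from $Q\le16\min(K,Z)$, which is part of (2.8). Taking the infimum over $\nu_1,\nu_2$ gives $Q\le\Gamma$. □

Neither the half-steps nor the line search need to be exact.

**Corollary 2.2.** *Assume (1.2) and (1.3), with the four constants in (1.2) lying in $[1/\Lambda,\Lambda]$, where $\Lambda\ge2$. Let $x_0$, $R\ge\|x_0-x_*\|$ and $0<\varepsilon\le\frac12$ be given. A point within $\varepsilon R$ of $x_*$ can be found from $O(\Gamma\ln^2(\Lambda/\varepsilon))$ values of $\mathsf u$, $\mathsf v$ and $\nabla P$. For a suitable $C=C(\theta)$, these values may have errors up to $(\varepsilon/\Lambda)^CR$, and their arguments lie within $\Lambda^CR$ of the corresponding component of $x_*$.*

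**Proof.** The three maps are $\Lambda^{O(1)}$-Lipschitz, $P$ is $1/\Lambda$-strongly convex, and $\Gamma\le\Lambda^{O(1)}$. Put $\zeta=(\varepsilon/\Lambda)^C$. The exponents written $O(1)$ below do not depend on $C$.

Suppose that $P(u_k)\le P(u_0)+R^2$. The computed search direction has error at most $\Lambda^{O(1)}\zeta R$. By (2.3) we may restrict the search to $0\le\omega\le1+\Lambda$. The error in the direction changes the minimum of $P$ on this segment by at most $\Lambda^{O(1)}\zeta R^2$.

The derivative along the segment is known to within $\Lambda^{O(1)}\zeta R^2$. Bisect according to its sign until the sign is uncertain or the interval is shorter than $\zeta$. This takes $O(\ln(\Lambda/\varepsilon))$ values. In either case, convexity and Theorem 2.1 show that the computed iterate satisfies

$$P(u_{k+1})-P_*\le(1-\Gamma^{-1})(P(u_k)-P_*)+\Lambda^{O(1)}\zeta R^2 .$$

For large $C$, the hypothesis $P(u_k)\le P(u_0)+R^2$ persists by induction. After $O(\Gamma\ln(\Lambda/\varepsilon))$ steps, the computed value of $u_k+i\mathsf v(u_k)$ has the required accuracy. □

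## 3. A model problem and the lower bound

The next theorem shows that a dependence on $\kappa$ cannot be avoided.

**Theorem 3.1.** *Let $0<\theta<\pi/2$ and $n\ge\kappa\ge8$. Suppose that a deterministic method makes $N_e$ evaluations and $N_s$ exact real solves, where always*

$$N_e+\sqrt\kappa\,N_s\le\frac{\kappa^{1/(1+\cos\theta)}}{640\ln\kappa}. \tag{3.1}$$

*Then there is a system in $\mathcal S(\theta,\kappa)$ on which its output $\hat x$ satisfies $\|\hat x-x_*\|\ge\frac14\|x_*\|>0$.*

We use the chain and resisting-oracle technique of Nemirovsky and Yudin [16]. As in [17], a smooth hard instance is obtained by regularizing a nonsmooth one. The new ingredient is a chain of springs whose stiffnesses are controlled by the variables $v_j$.

Put $c=\cot^2(\theta/2)$, so that $2\sqrt c/(c-1)=\tan\theta$. For $A,D\succeq0$, condition (1.3) is equivalent to

$$\xi^TA\xi+(1-c)\xi^TB\eta+c\,\eta^TD\eta\ge0\qquad\text{for all }\xi,\eta .$$

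In other words, the scaled field $(\nabla_u\varphi,-c\nabla_v\varphi)$ is monotone. This property survives the Moreau–Yosida regularization underlying the proximal point method [18].

**Lemma 3.2.** *Let $\Omega=\Omega_u\times\Omega_v$ be a product of nonempty closed convex sets. Let $\Phi$ be $C^1$ near $\Omega$ and convex–concave on $\Omega$, and suppose that $(\nabla_u\Phi,-c\nabla_v\Phi)$ is monotone on $\Omega$. Put $\mathcal G=(\nabla_u\Phi,-\nabla_v\Phi)+N_\Omega$, where $N_\Omega$ is the normal cone. For $\lambda,\lambda'>0$, every pair $(p,q)$ has a unique representation*

$$p=u+\lambda g,\qquad q=v+\lambda'h,\qquad (g,h)\in\mathcal G(u,v). \tag{3.2}$$

*There is a function $\tilde\Phi$ with Lipschitz gradient such that $(g,h)=(\nabla_p\tilde\Phi,-\nabla_q\tilde\Phi)$. It satisfies (1.3), and its diagonal blocks satisfy $0\preceq\tilde A\preceq I/\lambda$ and $0\preceq\tilde D\preceq I/\lambda'$.*

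**Proof.** Relation (3.2) characterizes the unique saddle point on $\Omega$ of

$$\Phi(u,v)+\frac{\|u-p\|^2}{2\lambda}-\frac{\|v-q\|^2}{2\lambda'} .$$

Let $\tilde\Phi(p,q)$ be the saddle value. The normal cone is monotone in each block separately. Hence, for differences of two representations and for $\chi\in\{1,c\}$,

$$\langle\Delta g,\Delta p\rangle+\chi\langle\Delta h,\Delta q\rangle\ge\lambda\|\Delta g\|^2+\chi\lambda'\|\Delta h\|^2. \tag{3.3}$$

In particular, $(g,h)$ and $(u,v)$ are Lipschitz functions of $(p,q)$.

Compare two saddle values at the pair formed from the $u$ of one saddle point and the $v$ of the other, and then exchange their roles. This gives

$$\Delta\tilde\Phi=\langle g,\Delta p\rangle-\langle h,\Delta q\rangle+O(\|\Delta p\|^2+\|\Delta q\|^2),$$

which identifies the gradient. Taking $\Delta q=0$ or $\Delta p=0$ in (3.3) gives the block bounds. Taking $\chi=c$ gives (1.3). □

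**The model problem.** Put

$$\beta=1+\cos\theta,\qquad M=\lfloor(\kappa/8)^{1/\beta}\rfloor,\qquad \delta=1/(4\kappa^2).$$

In this section subscripts denote coordinates. On $\Omega=[0,1]^M\times[0,1]^M$ define

$$\Phi(u,v)=\sum_{j=1}^Ms_j^{\,\beta}(v_j+\delta)^{2-\beta}+\frac1\kappa\sum_{j=1}^Mu_j,\qquad s_j=(u_{j-1}-u_j)_+,\quad u_0=1. \tag{3.4}$$

For $t>0$, the function $f(s,t)=s_+^\beta t^{2-\beta}$ is $C^1$, convex in $s$ and concave in $t$. For $s>0$,

$$\frac{f_{st}^2}{-f_{ss}f_{tt}}=\frac{\beta(2-\beta)}{(\beta-1)^2}=\tan^2\theta .$$

The continuous field $(f_s,-cf_t)$ is therefore monotone for $s\ge0$, and it vanishes for $s\le0$. Splitting a segment at $s=0$ shows that it is monotone throughout. Thus Lemma 3.2 applies to $\Phi$.

The next two lemmas say that the solution occupies the whole chain, whereas one call can advance only a short distance along it.

**Lemma 3.3.** *If $-(u,v)/\kappa\in\mathcal G(u,v)$, then $u_j\ge\frac12$ for all $j$.*

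**Proof.** The point is the saddle point on $\Omega$ of $\Psi=\Phi+(\|u\|^2-\|v\|^2)/(2\kappa)$. With $\mathbf 1$ the vector of ones,

$$\sum_js_j^\beta-\frac M{2\kappa}\le\Psi(u,\mathbf 1)\le\Psi(\mathbf 1,v)\le\frac{3M}{2\kappa}.$$

Hölder's inequality gives

$$1-u_j\le\sum_is_i\le M(2/\kappa)^{1/\beta}\le4^{-1/\beta}\le\tfrac12 .\qquad\square$$

**Lemma 3.4.** *Let $r,r'\in[1/\kappa,1]$ and $(g,h)\in\mathcal G(u,v)$. Suppose that $g_j=-ru_j$ and $h_j=-r'v_j$ for all $j>k$. Then*

$$u_j=v_j=g_j=h_j=0\qquad\text{for }j>k+20(rr')^{-1/2}\ln\kappa .$$

**Proof.** Let $\sigma_j=\beta s_j^{\beta-1}(v_j+\delta)^{2-\beta}$ be the force in the $j$th spring, and put $\sigma_{M+1}=0$. Let $j>k$.

If $v_j>0$, the inclusion gives $r'v_j\le s_j^\beta v_j^{1-\beta}$. Thus in all cases

$$v_j\le(r')^{-1/\beta}s_j,\qquad \sigma_j\le\frac{2(s_j+\delta)}{r'}\le\frac{2s_j}{r'}+\frac1{2\kappa}. \tag{3.5}$$

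If $u_j>0$, the inclusion gives

$$ru_j+1/\kappa\le\sigma_j-\sigma_{j+1}. \tag{3.6}$$

Then $\sigma_j\ge1/\kappa$, and (3.5) implies

$$u_{j-1}-u_j=s_j\ge r'\sigma_j/4\ge1/(4\kappa^2). \tag{3.7}$$

Consequently the indices $j>k$ with $u_j>0$ form an interval $k<j\le m$, where $m=k$ if there are none. By (3.5), $v_j=0$ for $j>m+1$. It remains to bound $m$, and we may assume $m\ge k+2$.

Put $S_j=\sum_{i=j}^mu_i$ and $\rho=\sqrt{rr'}/2$. Summing (3.6) gives $rS_j\le\sigma_j$. By (3.7),

$$u_{j-1}\ge u_j+\rho^2S_j\qquad(k<j\le m).$$

For $k+1<j\le m$, the numbers $e_j=u_j+\rho S_j$ therefore satisfy

$$e_{j-1}\ge u_j+\rho^2S_j+\rho(S_j+u_j)=(1+\rho)e_j .$$

Now $e_{k+1}\le1+M\le\kappa$, while $e_{m-1}\ge1/(4\kappa^2)$ by (3.7). Hence $(1+\rho)^{m-k-2}\le4\kappa^3\le\kappa^4$. Since $\ln(1+\rho)\ge\rho/2$,

$$m+1-k\le3+16(rr')^{-1/2}\ln\kappa\le20(rr')^{-1/2}\ln\kappa .\qquad\square$$

**Proof of Theorem 3.1.** By scaling $\varphi$, we may take $\mu=1/(\kappa-1)$ and $L=1+\mu$. Let $\tilde\Phi$ be the regularization of (3.4) with $\lambda=\lambda'=1$. For $n\times M$ matrices $U,V$ with orthonormal columns, put

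$$\varphi(y,z)=\tilde\Phi(U^Ty,V^Tz)+\frac\mu2(\|y\|^2-\|z\|^2),\qquad x=y+iz .$$

By Lemma 3.2 this system belongs to $\mathcal S(\theta,\kappa)$. Its residual is

$$F(x)=(\mu y+Ug)+i(\mu z+Vh),$$

where $U^Ty=u+g$, $V^Tz=v+h$ and $(g,h)\in\mathcal G(u,v)$. Each call has two input vectors, and it imposes the following relations:

| Call | Relation for $g$ | Relation for $h$ |
|---|---|---|
| evaluation at $(y,z)$ | $g=U^Ty-u$ | $h=V^Tz-v$ |
| real solve with inputs $(p,z)$ | $g=U^Tp/L-u/\kappa$ | $h=V^Tz-v$ |
| real solve with inputs $(y,q)$ | $g=U^Ty-u$ | $h=V^Tq/L-v/\kappa$ |

By monotonicity of $\mathcal G$, the projected inputs determine $(u,v,g,h)$ uniquely. They also determine the value of $\tilde\Phi$ in an evaluation. The answers to the two solves are $(p-Ug)/\mu$ and $(q-Vh)/\mu$.

We choose the columns of $U$ and $V$ while the method runs. Every new column is taken orthogonal to the earlier columns of its matrix and to all inputs received so far on its side, including the current input.

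Suppose that $k$ columns of each matrix are fixed when a call arrives. Its projected inputs are then known, and they vanish beyond coordinate $k$. By Lemma 3.4, the answer involves at most $20\ln\kappa$ further columns for an evaluation, and at most $20\sqrt\kappa\ln\kappa$ for a real solve. We fix these columns and answer. Later choices do not change this answer.

By (3.1) and $M\ge\kappa^{1/\beta}/16$, at most $M/2$ columns are fixed when the method stops. We choose the remaining ones orthogonal to the corresponding component of $\hat x$ as well. All these choices are possible, because there are at most $M/2$ calls and $n\ge3M/2+1$.

The solution is $x_*=(Uu+iVv)/L$, where $-(u,v)/\kappa\in\mathcal G(u,v)$. Since $(u,v)\in\Omega$, we have $\|x_*\|^2\le2M/L^2$. At least $M/2$ coordinates of $U^T\operatorname{Re}\hat x$ vanish, so Lemma 3.3 gives

$$\|\hat x-x_*\|^2\ge\frac M{8L^2}\ge\frac{\|x_*\|^2}{16}.\qquad\square$$

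**Corollary 3.5.** *Let $n\ge\kappa\ge8$, and count each evaluation and each exact real solve as one call. A deterministic method that reduces the initial error fivefold on $\mathcal S(\theta,\kappa)$ needs more than*

$$\frac{\kappa^{\frac12\tan^2(\theta/2)}}{640\ln\kappa}$$

*calls in the worst case. On the other hand, $O(\kappa^{\sin\theta}\ln^2\kappa)$ calls suffice.*

**Proof.** For the lower bound, use Theorem 3.1 with $x_0=0$ and $N_e+\sqrt\kappa N_s\le\sqrt\kappa(N_e+N_s)$. For the upper bound, normalize $L=1$ and use Corollary 2.2 with $R=\|F(x_0)\|/\mu=O(\kappa)\|x_0-x_*\|$. □

The bound on $N_e$ in Theorem 3.1 does not depend on how a method organizes its work. It therefore also covers other scalings and splittings, provided their subproblems are solved by evaluations.

## 4. The multilevel iteration and the complexity exponent

Solving the half-steps of Method 2.1 by an accelerated gradient method gives the exponent $\frac12+\sin\theta$. To make the excess quadratic in $\theta$, we exploit the separate dependence of $\Gamma$ on $\kappa_u$ and $\kappa_v$. Nested proximal subproblems are a familiar tool for saddle-point problems [9,10]. Here their parameters are chosen by means of Theorem 2.1.

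**Theorem 4.1.** *Let $0<\theta<\pi/6$ and $\epsilon>0$. There is a deterministic method that, for every system in $\mathcal S(\theta,\kappa)$, every $x_0$ and every $0<\mathrm{tol}\le\frac12$, finds $x$ with $\|x-x_*\|\le\mathrm{tol}\,\|x_0-x_*\|$ using at most*

$$C(\theta,\epsilon)\,\kappa^{\frac12+2\sin^2\theta+\epsilon}\ln(1/\mathrm{tol})$$

*evaluations.*

**Proof.** Constants in this proof may depend on $\theta$ and $\epsilon$. Put $\ell=\ln\kappa$. We may assume that $\epsilon<1$ and that $\kappa$ is large, since the classes increase with $\kappa$.

Say that a problem has *type* $(X,Y)$ if it satisfies (1.2) and (1.3) with $\kappa_u\le e^X$ and $\kappa_v\le e^Y$. Rescaling $u$ and $v$ separately preserves (1.3). We may thus normalize such a problem by

$$e^{-X}I\preceq A\preceq I,\qquad e^{-Y}I\preceq D\preceq I .$$

*Step 1: one level.* Let $0<a\le X-\ln2$ and $0<b\le Y-\ln2$. Apply Lemma 3.2 to $\varphi$ on the whole space, with

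$$\lambda=e^{X-a}-1,\qquad \lambda'=e^{Y-b}-1 .$$

By (3.2), the regularized function $\tilde\varphi$ has the same saddle point as $\varphi$. For differences with $\Delta q=0$, strong monotonicity gives

$$\langle\Delta g,\Delta p\rangle\ge e^{-X}\|\Delta u\|^2+\lambda\|\Delta g\|^2\ge\frac{\|\Delta p\|^2}{e^X+\lambda}.$$

So the first block of $\tilde\varphi$ has condition number at most $1+e^X/\lambda\le3e^a$. Likewise the second has condition number at most $3e^b$.

We run Method 2.1 on $\tilde\varphi$, in the inexact form of Corollary 2.2. By (3.2), the values it needs come from two kinds of subproblem.

- If $(u,v)$ is the saddle point of $\varphi+\|u-p\|^2/(2\lambda)$, then $\tilde{\mathsf v}(p)=v$ and $\nabla\tilde P(p)=(p-u)/\lambda$. This subproblem has type $(X-a,Y)$.
- If $(u,v)$ is the saddle point of $\varphi-\|v-q\|^2/(2\lambda')$, then $\tilde{\mathsf u}(q)=u$. This subproblem has type $(X,Y-b)$.

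An evaluation for either subproblem costs one evaluation of $F$.

*Step 2: the parameters.* Put $\gamma=\sin\theta$, $\ \nu=2\gamma^2<\frac12$ and

$$H(X,Y)=\frac{1+2\nu}4(X+Y)+\frac{1-2\nu}4\sqrt{(X-Y)^2+\epsilon^2\ell^2}.$$

The derivatives $H_X,H_Y$ lie in $[\nu,\frac12]$ and have sum $\frac12+\nu$. Hence their product is at least $\nu/2=\gamma^2$. Also

$$H\ge\tfrac12\max(X,Y),\qquad H_{XX},H_{YY}\le\frac1{4\epsilon\ell},\qquad H(\ell,\ell)\le\big(\tfrac12+\nu+\epsilon\big)\ell. \tag{4.1}$$

Put $d=\epsilon^2\ell$ and start from type $(\ell,\ell)$. Call $(X,Y)$ a *leaf* if $\min(X,Y)\le2d/\nu$. Otherwise apply Step 1 with

$$a=d/H_X(X,Y),\qquad b=d/H_Y(X,Y).$$

Both numbers lie in $[2d,d/\nu]$, so Step 1 is applicable for large $\kappa$. Each level decreases $X+Y$ by at least $2d$. The recursion therefore has depth at most $\epsilon^{-2}$.

Because the depth is bounded, all scaling factors, radius ratios and relative tolerances required by Corollary 2.2 are bounded by fixed powers of $\kappa$. Every logarithmic factor is thus $O(\ell)$.

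*Step 3: the cost.* At a level that is not a leaf,

$$\gamma\sqrt{(a+\ln3)(b+\ln3)}\le\gamma\sqrt{ab}+O(1)\le d+O(1),$$

since $H_XH_Y\ge\gamma^2$. By Corollary 2.2, this level generates $O(\ell^2e^d)$ subproblems. By Taylor's theorem and (4.1), the value of $H$ at either of their types is at most

$$H(X,Y)-d+\frac{\epsilon d}{8\nu^2}.$$

A leaf $(X,Y)$ at depth $m$ has $md\le\ell$, and therefore

$$md+H(X,Y)\le H(\ell,\ell)+\frac{\epsilon\ell}{8\nu^2}. \tag{4.2}$$

At a leaf we apply Corollary 2.2 directly. There $\gamma\sqrt{XY}\le\gamma\sqrt{2d\ell/\nu}=\epsilon\ell$, so $\Gamma=O(e^{\epsilon\ell})$.

Each half-step at a leaf is a smooth strongly convex minimization. For a problem of condition number $K$, Nesterov's method [19, Section 2.2] reduces the error by a factor $\varepsilon$ in $O(\sqrt K\ln(2K/\varepsilon))$ gradient evaluations. By (4.1), a leaf therefore costs $O(\ell^3e^{\epsilon\ell+H(X,Y)})$ evaluations.

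There are boundedly many paths of types in the recursion. Multiplying the costs along each path and using (4.1) and (4.2), we obtain the total

$$\ell^{O(1)}\exp\Big(\Big(\frac12+\nu+2\epsilon+\frac\epsilon{8\nu^2}\Big)\ell\Big).$$

At the top level we take $R=\|F(x_0)\|/\mu$ and a relative accuracy of order $1/\kappa$. One run then halves the error. Repeating the run and decreasing $\epsilon$ proves the theorem. □

To compare with nonsymmetric systems we use the following result [13, Theorems 1.3, 1.4 and 1.7]. Consider normal matrices with spectrum in $\{1/\kappa\le|z|\le1,\ |\arg z|\le\theta\}$, in unrestricted dimension. Reaching a fixed small relative residual by products with the matrix alone requires $\Omega(\kappa^{\pi/(2\pi-2\theta)})$ products.

The real forms of these matrices have numerical range in the same sector, and their symmetric parts have spectrum in $[\cos\theta/\kappa,1]$. Up to a constant factor in $\kappa$, they satisfy our assumptions apart from complex symmetry. Passing from error reduction to residual reduction costs only a factor $O(\ln\kappa)$.

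**Corollary 4.2.** *The bounds (1.4) hold for all $0<\theta<\pi/2$. In particular,*

$$\theta^2/8\le s(\theta)-\tfrac12\le2\theta^2 .$$

*For $0<\theta\le0.08$,*

$$\frac12<s(\theta)<\frac\pi{2\pi-2\theta}.$$

**Proof.** The lower bound in (1.4) is Theorem 3.1 with $N_s=0$. The upper bound is Theorem 4.1 for $\theta<\pi/6$, and follows from $s(\theta)\le1$ otherwise. For $\theta\le0.08$ we have $4\theta(\pi-\theta)<1$, which is equivalent to $\frac12+2\theta^2<\pi/(2\pi-2\theta)$. □

**Table 1.** Exponents of $\kappa$ in the number of evaluations, computed from the formulas above and rounded to four decimals.

| $\theta$ | Linear, symmetric | Nonlinear, symmetric: lower bound | Nonlinear, symmetric: upper bound | Linear, nonsymmetric [13] |
|---|---|---|---|---|
| $\pi/48$ | 0.5 | 0.5005 | 0.5086 | 0.5106 |
| $\pi/12$ | 0.5 | 0.5087 | 0.6340 | 0.5455 |
| $\pi/4$ | 0.5 | 0.5858 | 1 | 0.6667 |

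## 5. Concluding remarks

With a line search, the unconditional convergence of double-step splitting extends to the whole nonlinear class (1.1)–(1.3). Its independence of the condition number does not extend, and no other deterministic method based on evaluations and real solves restores it. At the angle $\pi/4$, which bounds the positive definite class of [1], nonlinear systems need $\Omega(\kappa^{2-\sqrt2}/\ln\kappa)$ evaluations, compared with about $\sqrt\kappa$ for linear ones.

We have determined the order of $s(\theta)-\frac12$, but not its exact value. The separation from nonsymmetric linear systems is proved only for $\theta\le0.08$, and the two exponents in Corollary 3.5 do not match. The lower bounds concern deterministic methods in high dimension, with no bound on the modulus of continuity of the Jacobian. They do not conflict with the local theory of Newton-type splitting methods. Finally, the constants in Theorem 4.1 are large, and we have not tested the multilevel method numerically.
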